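# Linear Programs Between Centerpoints and Safe Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient vector consensus, an agent receives $N$ states in $\mathbb R^d$, up to $F$ of them adversarial, and moves towards a *safe point*, that is, a point certain to lie in the convex hull of the normal states. Every centerpoint is safe when $F<N/(d+1)$, but the known linear programs for the set of safe points are exponentially large. We ask how much resilience must be given up before a small linear program can admit all centerpoints and only safe points. We show that the threshold is $F=N/d^2$, up to a factor $d^{o(1)}$. If $F\le N/(40(d+1))$, random sampling gives such a program of size $d^{O(1+d^2F/N)}$, which is polynomial for $F=O(N/d^2)$. Conversely, for every fixed $\varepsilon\in(0,1)$ and all large $d$, there are $N\le 2d^3$ states in general position for which tolerating $\lfloor N/d^{2-\varepsilon}\rfloor$ adversaries requires $\exp(d^{\varepsilon^2/400})$ inequalities. This bound uses no complexity assumption, and it holds even if the program has auxiliary variables and is tailored to the given states.

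## 1 Introduction

Resilient vector consensus requires the normal agents of a network to agree on a state in the convex hull of their initial states, although some unidentified agents send arbitrary values. Many algorithms for this task share one step: each normal agent chooses a point that lies in the convex hull of its normal neighbors, whichever neighbors these are [1–4].

Abbas, Shabbir, Li and Koutsoukos [1] describe these safe points through the *center region* of the neighbors' states. Every point of this region is safe against $F<N/(d+1)$ adversaries. They also observe that the linear program of [3] and the quadratic program of [4] grow exponentially with $F$. For $d>3$, they therefore compute a single approximate centerpoint, which tolerates $\Omega(N/d^2)$ adversaries.

A single point leaves the agent no choice. An agent with actuator limits or a cost of its own would prefer a list of linear constraints that it can add to its own optimization problem. The constraints should admit only safe points. They should also admit every centerpoint, so that the optimum is never worse than the best centerpoint. In this paper, we ask for which $F$ such a list can be short. The contributions are as follows.

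- For $F\le N/(40(d+1))$, we give a linear program of size $d^{O(1+d^2F/N)}$ with both properties (Theorem 4.1). For $F=O(N/d^2)$, its size is polynomial in $d$ and independent of $N$.
- Our main result is that the exponent $2$ cannot be lowered. For fixed $\varepsilon\in(0,1)$, large $d$ and $F=\lfloor N/d^{2-\varepsilon}\rfloor$, some sets of at most $2d^3$ states in general position require size $\exp(d^{\varepsilon^2/400})$ (Theorem 4.2).

Earlier algorithmic work on centerpoints in high dimension concerns finding one deep point [5–8]. Testing whether a point is a centerpoint is co-NP-complete [9], and minimizing the number of violated linear inequalities is hard to approximate under complexity assumptions [10]. Neither fact bounds the size of a program designed for one particular point set. Bounds of that kind belong to the theory of extended formulations [11], which includes strong inapproximability results for cliques [12, 13] and constraint satisfaction [15, 17]. To our knowledge, no superpolynomial bound was known for programs lying between two depth regions.

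Section 2 fixes the notation. Section 3 states the problem and two known tools. Section 4 proves the results and compares them with other approaches, and Section 5 concludes.

## 2 Notations and Preliminaries

We consider one normal agent at one time step. The states in its neighborhood form a multiset $X$ of $N$ points in $\mathbb R^d$, where $d\ge2$, and at most $F$ of them are adversarial. The points are in *general position* if no hyperplane contains more than $d$ of them. We write $[m]=\{1,\dots,m\}$ and $z_-=\max(-z,0)$. For a random variable $Z$, we write $\|Z\|_\ell=(\mathbb E|Z|^\ell)^{1/\ell}$.

*Depth and Center Region –* The *depth* of $y\in\mathbb R^d$ is the least number of points of $X$ in a closed halfspace containing $y$. The *center region* $\mathcal C(X)$ consists of the *centerpoints*, which are the points of depth at least $N/(d+1)$.

*Safe Region –* The *$F$-safe region* is

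$$\mathcal S_F(X)=\bigcap_{A\subseteq X,\ |A|\le F}\operatorname{conv}(X\setminus A).$$

By the separation theorem, it is the set of points of depth at least $F+1$. Hence $\mathcal C(X)\subseteq\mathcal S_F(X)$ when $F<N/(d+1)$.

We use closed hulls, which suffice to keep the normal agents in the hull of their initial states. In [1], a safe point must lie in the interior of the hull. Our lower bound also holds under that stricter convention.

## 3 Background and Linear Programs for Safe Points

A *linear program of size $R$* is a system of $R$ linear inequalities and any number of linear equations, in the variable $y\in\mathbb R^d$ and any number of auxiliary variables. Its *feasible region* is the projection of its solution set onto $y$.

**Definition 3.1** (*$F$-resilient program*) A linear program is *$F$-resilient for $X$* if its feasible region $Q$ satisfies

$$\mathcal C(X)\subseteq Q\subseteq\mathcal S_F(X).$$

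The coefficients may be arbitrary real numbers and may depend on $X$ in any way. For example, the program in [3] writes $y$ as a convex combination of each of the $\binom NF$ subsets of size $N-F$. Its feasible region is $\mathcal S_F(X)$, so it is $F$-resilient whenever $F<N/(d+1)$. This leads to two questions.

1. For which $F$ does an $F$-resilient program of polynomial size always exist?
2. How large must such a program be beyond that range?

For the first question, we use the $\varepsilon$-net theorem.

**Theorem 3.2** [18, 19] *Let $\mathcal R$ be a family of subsets of a finite probability space that induces at most $\Pi(j)$ subsets on any set of at most $j$ elements. Let $\alpha>0$, and draw $h\ge8/\alpha$ independent samples. The probability that some member of $\mathcal R$ of measure at least $\alpha$ contains no sample is at most $2\,\Pi(2h)\,2^{-\alpha h/2}$.*

For closed halfspaces of $\mathbb R^d$, one can take $\Pi(j)=(j+1)^{d+1}$.

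For the second question, we use the *nonnegative rank* of a matrix, which is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 3.3** [11, 12] *Let $Q$ be the feasible region of a program of size $R$. Suppose that the points $y_j$ lie in $Q$ and the inequalities $\langle u_i,y\rangle\le1$ hold on $Q$. Then the matrix $(1-\langle u_i,y_j\rangle)_{i,j}$ has nonnegative rank at most $R+1$.*

Indeed, by Farkas' lemma, on the solution set each function $1-\langle u_i,y\rangle$ is a nonnegative combination of the constant $1$ and the slacks of the $R$ inequalities.

## 4 The Size of $F$-Resilient Programs

### 4.1 Sufficient Condition for Polynomial Size

A moderately large random sample has the whole center region in its convex hull. If we draw enough such samples, then every halfspace with few points is avoided by one of them. The first observation is used for Tverberg partitions in [20], and sampling to avoid a small unknown set is used for linear systems in [21].

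**Theorem 4.1** *Let $X$ consist of $N$ points in $\mathbb R^d$, and let $F\le N/(40(d+1))$. Then $X$ has an $F$-resilient program of size $d^{O(1+d^2F/N)}$. Random sampling produces one with probability at least $9/10$.*

*Proof:* For a large absolute constant $c$, put

$$\alpha=\frac1{d+1},\qquad h=\lceil c(d+1)^2\ln(d+1)\rceil,\qquad \beta=\exp(-2Fh/N),\qquad J=\lceil h^2/\beta^2\rceil .$$

Draw independent uniform tuples $X_1,\dots,X_J\in X^h$, and let $Q=\bigcap_i\operatorname{conv}(X_i)$. With the convex weights as auxiliary variables, $Q$ has a program of size $Jh=d^{O(1+d^2F/N)}$.

If $X_i$ meets every closed halfspace that has at least $\alpha N$ points, then $\mathcal C(X)\subseteq\operatorname{conv}(X_i)$. By Theorem 3.2, this fails with probability at most

$$2(2h+1)^{d+1}2^{-\alpha h/2}\le\exp(-\alpha h/5).$$

The assumption on $F$ gives $J\le2h^2\exp(\alpha h/10)$. Thus, for large $c$, we have $\mathcal C(X)\subseteq Q$ with probability at least $19/20$.

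Next, associate with each closed halfspace the set of tuples in $X^h$ that avoid it. These sets induce at most $(jh+1)^{d+1}$ subsets on any $j$ tuples. If the halfspace has at most $F$ points, then its set has measure at least $(1-F/N)^h\ge\beta$. Put $z=h/\beta\ge h$. By Theorem 3.2, the probability that some such halfspace meets all of $X_1,\dots,X_J$ is at most

$$2(2Jh+1)^{d+1}2^{-\beta J/2}\le2(5z^3)^{d+1}2^{-hz/2}\le1/20 .$$

Outside this event, each point of depth at most $F$ lies in a halfspace disjoint from some $\operatorname{conv}(X_i)$. Hence $Q\subseteq\mathcal S_F(X)$. ∎

### 4.2 Necessary Condition for Polynomial Size

**Theorem 4.2** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $d$, there is a set $X$ of $N\le2d^3$ points in general position in $\mathbb R^d$ with the following property. If $F\ge\lfloor N/d^{2-\varepsilon}\rfloor$, then every $F$-resilient program for $X$ has size at least $\exp(d^{\varepsilon^2/400})$.*

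The points of $X$ will encode the constraints of a flow problem, which we define in this subsection. Halfspaces with few points will correspond to flows with few sources and sinks. In Section 4.3, we show that such flows cannot stay inside a random sparse subnetwork, which will turn these subnetworks into centerpoints. In Section 4.4, we show that no small program can certify this fact. Section 4.5 constructs $X$.

Fix an integer $t\ge5$, and let $m$ be a large integer. Asymptotic notation refers to $m\to\infty$ with $t$ fixed. Put

$$q=m^t,\quad r=m^{t-3},\quad k=\lfloor m^{1/(8t)}\rfloor,\quad p=m^{-1+1/t},$$

$$D=4(t+1),\quad \nu=\frac1{4t^2},\quad \eta=\frac1{4t}.$$

We begin with a standard fact about random graphs.

**Lemma 4.3** *There is $c_0=c_0(t)\in(0,1)$ such that, for every $k\ge2$, some loopless multigraph $G=(V,E)$ with $k$ vertices and $Dk$ edges has the following property: every set of $j\le c_0k$ vertices spans at most $(1+\nu/2)j$ edges.*

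*Proof:* Choose the edges independently and uniformly. Put $i=\lfloor(1+\nu/2)j\rfloor+1$. If $c_0$ is small enough, the probability that some $j$-set spans at least $i$ edges is at most

$$\binom kj\binom{Dk}i\Big(\frac jk\Big)^{2i}\le\Big(\frac{3k}j\Big)^j\Big(\frac{3Dj}k\Big)^i\le\Big(3(3D)^{1+\nu/2}c_0^{\nu/2}\Big)^j\le4^{-j}.$$

The sum over $j\ge1$ is less than one. ∎

Fix such a graph $G$ and orient its edges arbitrarily.

*The network –* A *butterfly* has layers $0,\dots,t$, each a copy of $[m]^t$. An arc of *level $j$* goes from a word in layer $j-1$ to each word in layer $j$ that agrees with it outside digit $j$. There is exactly one path from a word $a$ in layer $0$ to a word $b$ in layer $t$. Its arc of level $j$ determines both digits $a_j$ and $b_j$.

Each edge of $G$ receives its own butterfly. A *label* is a pair $(v,a)\in V\times[q]$. For an edge $e$ from $v$ to $v'$, bijections $\varphi_{e,v},\varphi_{e,v'}:[q]\to[m]^t$ attach the labels of $v$ to layer $0$ and those of $v'$ to layer $t$. We choose these bijections in Lemma 4.4.

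A *slot* is a pair consisting of an edge and a level. There are $M=tDk$ slots, and they partition the arcs.

*The flow polytope –* Let $\mathbb R^n$ have one coordinate for each label and each arc, so that

$$n=kq(1+Dtm)=\Theta(km^{t+1}).$$

Let $\Omega$ be the polytope of all $u\in\mathbb R^n$ satisfying the following conditions.

- All coordinates of $u$ are nonnegative.
- $\sum_a u(v,a)\le1$ for every $v\in V$.
- In the butterfly of each edge from $v$ to $v'$, the arc coordinates form a flow with supplies $u(v,\cdot)$ and demands $u(v',\cdot)$.

An *assignment* $\sigma\in[q]^V$ selects one label at each vertex, hence one path in each butterfly and one arc in each slot. The indicator vector $u_\sigma$ of these $k$ labels and $M$ arcs lies in $\Omega$.

*Random patterns –* A *pattern* declares each arc *live* or *dead*. We identify it with the indicator vector $\omega\in\mathbb R^n$ of its live arcs. In a random pattern, the arcs are live independently with probability $p$. We call $\omega$ *good* if

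$$\langle u,\omega\rangle\le M-2\quad\text{for every }u\in\Omega\text{ with at most }r\text{ nonzero label coordinates.}\tag{1}$$

### 4.3 Flows With Few Labels Use Dead Arcs

**Lemma 4.4** *The bijections can be chosen so that a random pattern is good with probability $1-o(1)$.*

*Proof:* Choose the bijections independently and uniformly. By averaging, it suffices to prove that (1) holds with probability $1-o(1)$ over both the pattern and the bijections.

By the Chernoff bound, with probability $1-o(1)$ every butterfly node has at most $2m^{1/t}$ live arcs in each direction. Fix such a pattern. Each node in an end layer is then joined by live paths to at most $2^tm$ nodes in the opposite end layer.

Let $L$ be a set of labels. Consider a label of $L$ and an edge $e$ at its vertex. We call this pair *active in $L$* if a live path in the butterfly of $e$ joins the label to a label of $L$ at the other end of $e$. Put $\kappa=t+1$. We claim that, with probability $1-o(1)$,

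$$\text{every set }L\text{ of at most }r\text{ labels has at most }2\kappa|L|\text{ active pairs.}\tag{2}$$

Suppose that a set $L$ of size $j$ violates (2). For each edge, keep the end that has more active pairs. We obtain $\kappa j$ active pairs that use each edge at only one of its ends. There are at most $(kq)^j$ choices for $L$, and at most $\binom{jDk}{\kappa j}\le(3Dk)^{\kappa j}$ choices for the pairs.

Fix these choices, and condition on the bijections at the unused ends. At each used end, the bijection must send the selected labels into a given set of at most $2^tmr$ nodes. Altogether, this has probability at most $(2^tmr/q)^{\kappa j}=(2^t/m^2)^{\kappa j}$. For large $m$ we have $3Dk2^t\le m$, so (2) fails with probability at most

$$\sum_{j\ge1}\big(kq\,m^{-\kappa}\big)^j=\sum_{j\ge1}(k/m)^j=o(1).$$

Now assume (2), and let $u\in\Omega$ have at most $r$ labels in its support. By (2), we can delete these labels one at a time so that each one, when deleted, belongs to at most $2\kappa$ pairs that are active in the current set.

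Decompose the flow in each butterfly into paths. Charge the flow on each entirely live path to whichever of its two end labels is deleted first. A label $(v,a)$ is charged in at most $2\kappa$ butterflies, and by at most $u(v,a)$ in each. Entirely live paths therefore carry total flow at most $2\kappa k=Dk/2$.

Every other path has at most $t-1$ live arcs, and the total flow in all butterflies is at most $Dk$. Hence

$$\langle u,\omega\rangle\le(t-1)Dk+Dk/2=M-Dk/2\le M-2. \qquad ∎$$

From now on, the bijections are fixed as in Lemma 4.4.

### 4.4 A Lower Bound on the Nonnegative Rank

Define

$$\Phi(\sigma,\omega)=M-1-\langle u_\sigma,\omega\rangle .$$

This is the number of dead arcs selected by $\sigma$, minus one. Since $k\le r$, we have $0\le\Phi\le M$ whenever $\omega$ is good. Put $w=\lfloor c_0k/3\rfloor$.

**Proposition 4.5** *For large $m$, the matrix $\Phi$, with rows indexed by assignments and columns by good patterns, has nonnegative rank at least $4^w/(4M)$.*

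We will find a test function that correlates negatively with $\Phi$ and almost nonnegatively with every bounded nonnegative rank-one matrix. The test function is a truncated likelihood ratio. This idea is known as pseudo-calibration [16], and it was used against linear programs in [17]. The decomposition below adapts the blockwise-dense decomposition of [14, 15], combined with a closure step of the kind used in [22].

An edge is *inside* $I\subseteq V$ if both of its ends lie in $I$. We call $I$ *saturated* if every set $E'$ of at most $2w+1$ edges, none of them inside $I$, satisfies

$$|E'|\le(1+\nu)\,|U(E')|,\tag{3}$$

where $U(E')$ is the set of ends of these edges that lie outside $I$.

**Definition 4.6** (*Regular distribution*) A distribution $\mu$ on assignments is *regular*, with *fixed set* $I$, if:

- $I$ is saturated, and the edges inside $I$ have at most $w$ slots in total;
- the restriction $\sigma_I$ is constant under $\mu$;
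- $\Pr_\mu[\sigma_U=b]\le(m^\eta/q)^{|U|}$ for all $U\subseteq V\setminus I$ and $b\in[q]^U$.

The slots of edges inside $I$ are called *fixed*, and all other slots are called *free*.

A violation of (3) has $|U(E')|<2w+1\le c_0k$. By Lemma 4.3, the empty set is therefore saturated. In particular, the uniform distribution is regular, and all of its slots are free.

**Lemma 4.7** *For large $m$, every function $f:[q]^V\to[0,1]$ is a sum $f_0+f_1+\dots+f_z$ of nonnegative functions, where $f_0$ has mean less than $12^{-M}$ and every other term is a multiple of a regular distribution.*

*Proof:* Suppose that $\mathbb Ef\ge12^{-M}$. We will find a subcube $\{\sigma_I=a\}$ on which $f$ is a positive multiple of a regular distribution. The lemma follows by removing this part of $f$ and repeating, since the support shrinks each time.

Start with $I=\emptyset$, and write $\rho=\mathbb E[f\mid\sigma_I=a]$ for the current mean. Apply the following steps for as long as one of them is possible.

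- (a) If some nonempty $U\subseteq V\setminus I$ and some $b$ satisfy $\mathbb E[f\mid\sigma_I=a,\sigma_U=b]>m^{\eta|U|}\rho$, then add $U$ to $I$ with the values $b$.
- (b) If $I$ is not saturated, take a set $E'$ violating (3). Add $U(E')$ to $I$, with values that do not decrease $\rho$.

Let $j$ and $j'$ count the vertices added by steps (a) and (b), respectively. Since $\rho\le1$, we always have $m^{\eta j}\le12^M$. Thus $j=O(k/\ln m)=o(k)$.

We show by induction that $j'\le(1+2/\nu)j$. Step (a) preserves this inequality. Before a step (b), it gives $|I|=o(k)$. The step adds fewer than $2w+1$ vertices, so afterwards $|I|\le c_0k$. The steps of type (b) have placed at least $(1+\nu)j'$ distinct edges inside $I$. Lemma 4.3 now gives

$$(1+\nu)j'\le(1+\nu/2)(j+j'),$$

which is the required inequality.

At termination, $|I|=o(k)$. By Lemma 4.3, the edges inside $I$ have $o(k)\le w$ slots. The remaining conditions of Definition 4.6 hold because neither step applies. ∎

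For a slot $s$, let $\omega_s\in\{0,1\}$ indicate whether the arc that $\sigma$ selects in $s$ is live. For a set $T$ of slots and a distribution $\mu$, put

$$\chi_s=\frac{\omega_s}p-1,\qquad\chi_T=\prod_{s\in T}\chi_s,\qquad W_T(\omega)=\mathbb E_{\sigma\sim\mu}\,\chi_T .$$

Also put $\zeta=m^{-1/(2t)}$, $\ell=2w$ and $\delta=2\sqrt{\ell\zeta}$. Then

$$M\delta=O\big(k^{3/2}m^{-1/(4t)}\big)=o(1).\tag{4}$$

We assume that $m$ is so large that $M\delta\le1/12$.

**Lemma 4.8** *If $\mu$ is regular and $T$ is a set of at most $2w+1$ free slots, then $\|W_T\|_\ell\le\delta^{|T|}$.*

*Proof:* We first show that, for any $T'\subseteq T$ and any prescribed arc in each slot of $T'$,

$$\Pr_\mu[\sigma\text{ selects all prescribed arcs}]\le(p\zeta)^{|T'|}.\tag{5}$$

Let $E'$ be the set of edges that have a slot in $T'$. Condition (3) holds for every subset of $E'$. By the deficiency form of Hall's theorem, all but at most $\nu|E'|$ edges of $E'$ can be matched to distinct ends outside $I$. The matched edges carry at least $(1-t\nu)|T'|$ slots of $T'$.

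Suppose that an edge with $i$ slots in $T'$ is matched to $v$. Its prescribed arcs determine $i$ digits of the word attached to $\sigma_v$, so they confine $\sigma_v$ to at most $qm^{-i}$ values. There are at most $|T'|$ matched vertices. By regularity, the probability in (5) is at most

$$m^{\eta|T'|-(1-t\nu)|T'|}=m^{(-1+1/(2t))|T'|}=(p\zeta)^{|T'|}.$$

Since $\ell$ is even,

$$\|W_T\|_\ell^\ell=\mathbb E_{\sigma^1,\dots,\sigma^\ell\sim\mu}\ \mathbb E_\omega\prod_{i=1}^\ell\chi_T(\sigma^i,\omega),$$

where the assignments are independent. The inner expectation factors over the arcs. An arc selected exactly once contributes $0$. An arc selected $j\ge2$ times contributes at most $p^{-(j-1)}$ in absolute value.

Let $T_i\subseteq T$ be the set of slots in which $\sigma^i$ repeats an arc selected by an earlier assignment, and let $\theta=\sum_i|T_i|$. The inner expectation vanishes unless $\theta\ge\ell|T|/2$, and its absolute value is at most $p^{-\theta}$.

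Reveal the assignments in order and apply (5). A given sequence $(T_1,\dots,T_\ell)$ then has probability at most $(\ell p\zeta)^\theta$. There are at most $2^{\ell|T|}$ sequences, and $\ell\zeta\le1$. Therefore

$$\|W_T\|_\ell^\ell\le2^{\ell|T|}(\ell\zeta)^{\ell|T|/2}=\delta^{\ell|T|}.\qquad ∎$$

The test function is

$$H(\sigma,\omega)=\sum_{|T|\le2w}\chi_T ,$$

where the sum includes $\chi_\emptyset=1$. Unless stated otherwise, $\sigma$ is uniform and $\omega$ is an independent random pattern.

**Lemma 4.9** *For large $m$, all functions $f(\sigma)$ and $g(\omega)$ with values in $[0,1]$ satisfy $\mathbb E[fgH]\ge-2\cdot4^{-w}$.*

*Proof:* Let $\mu$ be regular, and let $B$ be its set of fixed slots. Then $|B|\le w$, and the arcs selected in $B$ are constant under $\mu$. We group the terms of $H$ by their free slots. With $T$ ranging over sets of free slots, this gives

$$\mathbb E_{\sigma\sim\mu}H=P\,(1+Y)+\sum_{w<|T|\le2w}P_T\,W_T,$$

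where

$$P=\prod_{s\in B}\frac{\omega_s}p,\qquad Y=\sum_{1\le|T|\le w}W_T,\qquad P_T=\sum_{T'\subseteq B,\ |T'|\le2w-|T|}\chi_{T'} .$$

The variables $P$ and $P_T$ depend only on arcs in fixed slots, so they are independent of all the $W_T$. We have $P\ge0$ and $\mathbb EP=1$. Since $\mathbb E|\chi_s|\le2$, we also have $\mathbb E|P_T|\le3^w$.

Lemma 4.8 gives $\|Y\|_\ell\le\sum_{j\ge1}(M\delta)^j\le1/6$. Moreover, $(1+Y)_-\le|Y|^\ell$. It follows that

$$\mathbb E_\omega\big(\mathbb E_{\sigma\sim\mu}H\big)_-\le6^{-2w}+3^w\sum_{j>w}(M\delta)^j\le4^{-w}.\tag{6}$$

Now decompose $f$ by Lemma 4.7. The regular terms have total mean at most one, so by (6) they contribute at least $-4^{-w}$ to $\mathbb E[fgH]$. For each $\sigma$ we have $\mathbb E_\omega|H|\le3^M$. Hence $f_0$ contributes at least $-12^{-M}3^M\ge-4^{-w}$. ∎

*Proof of Proposition 4.5:* Write $\Phi=\sum_s(1-\omega_s)-1$, and let $W_T$ refer to the uniform distribution. Since $(1-\omega_s)(1+\chi_s)=0$, the terms $T$ and $T\cup\{s\}$ cancel in $(1-\omega_s)H$ whenever $s\notin T$ and $|T|<2w$. Using $1-\omega_s=(1-p)-p\chi_s$, we obtain

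$$\mathbb E_\sigma[(1-\omega_s)H]=\sum_{s\notin T,\ |T|=2w}\big((1-p)W_T-pW_{T\cup\{s\}}\big).$$

By Lemma 4.8, the $L^1$ norm of this sum is at most $(M\delta)^{2w}$. The same lemma gives $\|\mathbb E_\sigma H-1\|_1\le2M\delta$. By (4), and because $M=O(w)$,

$$\big\|\mathbb E_\sigma[\Phi H]+1\big\|_1\le M(M\delta)^{2w}+2M\delta=o(1).$$

Together with Lemma 4.4, this yields, for large $m$,

$$\mathbb E\big[\mathbf 1_{\{\omega\text{ good}\}}\,\Phi H\big]\le-1/2.\tag{7}$$

Suppose that the matrix in the proposition is a sum of $R$ nonnegative rank-one matrices. Each of them has entries at most $M$, so it can be written as $Mf(\sigma)g(\omega)$ with $f,g$ taking values in $[0,1]$. Set $g=0$ on the patterns that are not good. By Lemma 4.9, the left side of (7) is at least $-2RM\,4^{-w}$. Therefore $R\ge4^w/(4M)$. ∎

### 4.5 From Flows to Agents' States

*Proof of Theorem 4.2:* Let $t=\lceil5/\varepsilon\rceil$. Given a large $d$, let $m$ be the largest integer for which $15n\le d$. Then $d=\Theta(n)$. We regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^d$. For each good pattern, put

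$$y_\omega=\omega/(M-1).$$

*Step 1: a multiset of states.* Write each flow equation of $\Omega$ as two inequalities. There are $Dk(t+1)q\le n$ equations, so $\Omega$ is defined by at least $n$ and at most $3n+k$ inequalities. Each has the form $\langle a,u\rangle\le b$ with $b\in\{0,1\}$. For a small $\tau>0$, let $X_0$ consist of:

- $r$ copies of $a/(b+\tau)$ for each of these inequalities;
- $r$ copies of the origin;
- one copy of $\mathbf e_\lambda/\tau$ for each label $\lambda$, where $\mathbf e_\lambda$ is the corresponding unit vector.

The size $N_0$ of $X_0$ satisfies $nr\le N_0\le5nr$.

For every assignment $\sigma$, all but $k$ points $x$ of $X_0$ satisfy $\langle u_\sigma,x\rangle<1$. The exceptions are the points of the $k$ labels that $\sigma$ selects.

*Step 2: good patterns are deep.* We claim that, for small $\tau$, every $y_\omega$ has depth at least $r$ in $X_0$.

Otherwise, for a sequence $\tau\to0$, some closed halfspace contains some $y_\omega$ and fewer than $r$ points of $X_0$. This halfspace misses the origin, so it has the form $\{x:\langle u,x\rangle\ge1\}$. All points concerned lie in $\mathbb R^n$, so we may take $u\in\mathbb R^n$.

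The halfspace misses every point of multiplicity at least $r$. Hence $u$ satisfies all the relaxed inequalities $\langle a,u\rangle\le b+\tau$. Also, $u(\lambda)<\tau$ for all labels $\lambda$ outside a set $L$ of size less than $r$.

Since $\Omega$ is a nonempty polytope, the relaxed inequalities with $\tau\le1$ confine $u$ to a bounded set. Pass to a subsequence on which $\omega$ and $L$ are constant and $u$ converges. The limit lies in $\Omega$, vanishes on the labels outside $L$, and satisfies $\langle u,\omega\rangle\ge M-1$. This contradicts (1). We fix a $\tau$ for which the claim holds.

*Step 3: general position.* Choose $z_1,\dots,z_{3d}\in\mathbb R^d$ so that any $d$ of them are linearly independent. Every open halfspace whose boundary passes through the origin contains at least $2d$ of the $6d$ vectors $\pm z_i$. By compactness of the sphere, this property survives small perturbations.

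Replace each point $x$ of $X_0$, counted with multiplicity, by the $6d$ points $x\pm\xi z_i$, where $\xi>0$ is small. Perturb all resulting points slightly to obtain a set $X$ in general position. Its size satisfies

$$N=6dN_0\le30dnr\le2d^2r\le2d^3 .$$

A closed halfspace that contains a point of $X_0$ contains at least $2d$ of its replacements. Thus every $y_\omega$ has depth at least $2dr\ge N/(d+1)$ in $X$, and is a centerpoint.

The strict inequalities of Step 1 are preserved if $\xi$ and the perturbation are small enough. Hence each halfspace $\{x:\langle u_\sigma,x\rangle\le1\}$ contains all but at most $F_0=6dk$ points of $X$. It therefore contains $\mathcal S_F(X)$ for every $F\ge F_0$.

*Step 4: the bound.* For large $d$,

$$\frac{d^2F_0}N=\frac{d^2k}{N_0}\le\frac{d^2k}{nr}=O\Big(\frac{nk}r\Big)=O(k^2m^4)\le m^5\le d^{5/t}\le d^\varepsilon .$$

Thus $F_0\le\lfloor N/d^{2-\varepsilon}\rfloor\le F$.

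Consider an $F$-resilient program of size $R$. Its feasible region contains every $y_\omega$ and satisfies every inequality $\langle u_\sigma,y\rangle\le1$. Moreover,

$$1-\langle u_\sigma,y_\omega\rangle=\frac{\Phi(\sigma,\omega)}{M-1}.$$

Lemma 3.3 and Proposition 4.5 give $R+1\ge4^w/(4M)\ge\exp(c_1k)$ for some $c_1=c_1(t)>0$.

Finally, $d\le m^{t+2}$ for large $d$, and $8t(t+2)\le384/\varepsilon^2$. Hence $k\ge\lfloor d^{\varepsilon^2/384}\rfloor$, and $R\ge\exp(d^{\varepsilon^2/400})$ for all large $d$. ∎

**Corollary 4.10** *Fix $a>1$ and let $F=\lfloor N/d^a\rfloor$. Then $F$-resilient programs of size polynomial in $N$ and $d$ exist for all point sets in all sufficiently large dimensions if and only if $a\ge2$.*

*Proof:* For $a\ge2$ and $d\ge41$, apply Theorem 4.1. For $a<2$, apply Theorem 4.2 with $\varepsilon=2-a$. ∎

**Remark 1** The butterflies are what allow the argument to reach the exponent $2$. The ratio between the two depths in the construction is of order $r/k$, which is less than the number $q$ of labels at a vertex. One coordinate for each pair of labels would make the dimension at least $q^2$. A butterfly connects every pair using only $tq^{1+1/t}$ arcs, so the ratio becomes almost linear in the dimension.

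### 4.6 Comparison With Other Approaches

The program of [3] describes $\mathcal S_F(X)$ exactly. By Theorem 4.2, no change of variables can reduce it to polynomial size in general. This remains true if the program must keep only the centerpoints, and if its resilience may fall short of $N/(d+1)$ by a factor of order $d^{1-\varepsilon}$. For $F=O(N/d^2)$ and large $d$, Theorem 4.1 replaces its $\binom NF$ convex hulls by a number polynomial in $d$.

The resilience $\Omega(N/d^2)$ in [1] comes from the approximate centerpoint algorithms of [5, 6]. For finding one safe point, this bound has since been surpassed. Cherapanamjeri [7] approximates a point of depth $\Omega(N/d)$ in polynomial time. Dutta and Pisula [8] reach depth $\Omega(N/(d\log d\log\log d))$ by solving a sequence of linear programs. These results do not conflict with Theorem 4.2, because their output need not contain the center region. Together with that theorem, they show that one safe point can be computed efficiently at a resilience for which no polynomial-size $F$-resilient program exists in general.

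The hardness results of [9, 10] apply to general algorithms but rest on complexity assumptions. Theorem 4.2 applies only to linear programs. It is unconditional, and it allows unlimited preprocessing of the states.

## 5 Conclusion

We asked when an agent can impose safety through a small linear program without excluding any centerpoint. In high dimension, polynomial size is always possible against $O(N/d^2)$ adversaries. Against $N/d^{2-\varepsilon}$ adversaries, with $\varepsilon\in(0,1)$ fixed, the worst-case size lies between $\exp(d^{\varepsilon^2/400})$ and $\exp(O(d^\varepsilon\log d))$ for large $d$. The threshold is therefore $N/d^2$ up to a factor $d^{o(1)}$. We have not determined the exact growth rate above the threshold, or whether semidefinite programs have the same threshold.
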